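# Locally Optimal ReLU Networks Are Diverse and Learn True Target Functions at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp statistical guarantees for neural networks usually concern a global minimizer of a non-convex loss, or a solution reached from a special initialization. Xie, Liang and Song proposed that a stationary point is good when its units are diverse, and left open how diversity can be guaranteed.

We show that local optimality itself supplies it. We study one-hidden-layer ReLU networks on the sphere in $\mathbb R^d$, with $n$ unit-norm weights, equal output weights and an affine term. The targets are infinite-width networks with bounded signed density, and there are $m$ noisy samples. If the output scale exceeds a constant, then every local minimum of the training loss, at an explicit radius that tends to zero, has squared test error
$$O\big(n^{-(d+2)/(d-1)}+(\log m/m)^{(d+2)/(2d+1)}\big).$$
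No network of width $n$ improves the first term, and no estimator improves the second by more than the logarithmic factor. We use no penalty, no initialization scheme and no relation between $n$ and $m$. For the population loss, the first term bounds the error of every second-order stationary point.

## 1 Introduction

A network with one hidden layer is a sum of units $\sigma(w_k^\top x)$, and it is trained by moving the weights $w_k$ locally. Approximation theory says how small the error of $n$ units can be, and statistics says how small the error from $m$ samples can be. Both limits are approached by global optimization. How much is lost by stopping at an arbitrary local minimum?

Xie, Liang and Song [1] approached this question through the geometric discrepancy of the weights. They argued that a diverse set of units makes the Jacobian well conditioned, so that a small gradient implies a small loss. Their analysis needs more parameters than samples, and diversity enters as a hypothesis on the solution. They closed by asking for a method that guarantees low discrepancy, and hence low error.

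In this paper we prove that, for a natural parametrization, only a constant factor is lost, and that diversity is automatic. The contributions are as follows.

- **Local minima are diverse.** The negative curvature of the loss, summed over the units, measures their discrepancy. Second-order optimality therefore forces the discrepancy down to the smallest possible order.
- **Local minima are rate-optimal.** Every local minimum of the population loss is within a constant factor of the best network of the same width. At sufficient width, every local minimum of the training loss at a small explicit radius is a minimax estimator up to a logarithmic factor.
- **High dimensions.** The constants above depend on $d$. A separate bound with explicit constants shows that, at width polynomial in $d$, every second-order stationary point of the population loss learns any teacher network to any fixed accuracy.

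## 2 Related work

**Loss landscapes.** Choromanska et al. [2] used a spin-glass model to argue that the local minima of a large network lie in a band near the global minimum. For actual ReLU networks, bad local minima exist [3], and they can persist under arbitrary overparametrization [4]. The paper [4] also removes them for planar features by a skip connection. Other positive results exclude spurious valleys once the width reaches the sample size [5], or treat most activation regions [6]. Those concern interpolation. We bound the test error of all local minima, at all widths.

**Optimal rates.** Barron's bound [7] gives squared error $O(1/n)$. For ReLU the sharp exponent on the variation space is $(d+2)/(d-1)$ [8], and global minimizers of a regularized loss are nearly minimax [9]. On Sobolev classes, the same approximation exponent is reached by fixing well-spread hidden weights and fitting the output layer [10]. In our setting the hidden weights are trained and may end up anywhere.

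**Mean-field analysis.** Infinite-width results [11, 12] need noise or a suitable initial distribution. Unit-norm weights with equal output weights are used in [13]. The closest work is that of Chizat, Colombo, Colombo and Fernández-Real [14]. They identify the ReLU loss with a negative Sobolev norm and add a constant to the target to make its density positive. We use both ideas. Their theorem gives local convergence, at infinite width and for the population loss.

**Particle energies.** Our population loss is a kernel discrepancy between $n$ points and a density. Sharp rates are known for global minimizers of such energies [15]. Stationary points are studied in [16], under the hypothesis that their discrepancy tends to zero, and the landscape with trainable particle masses is studied in [17]. Three older ideas enter our proof:

- the Laplacian of the potential constrains a local minimizer [18];
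- a stationary configuration with small holes can be optimal [19];
- a function with many scattered zeros is controlled by its higher derivatives [20].

The new step is a localized estimate which shows that the holes have optimal size, and which tolerates sampling noise.

## 3 Problem setting and preliminaries

Let $d\ge2$, $\mathbb S=\mathbb S^{d-1}$, and let $A$ be the normalized area. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(A)$, and $H^t$ for the Sobolev spaces. The input $x$ has a smooth, positive, even density $p$ with respect to $A$. The main case is $p=1$.

With $\sigma(t)=\max\{t,0\}$, the networks are
$$f(x)=\frac{\alpha}{n}\sum_{k=1}^n\sigma(w_k^\top x)+u^\top x+b,\qquad w_k\in\mathbb S. \tag{1}$$
The scale $\alpha>0$ is fixed. The weights $W=(w_1,\dots,w_n)$ and the affine part $(u,b)$ are trained. For a measure $\nu$, or a function regarded as a density, put
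$$T\nu(x)=\tfrac12\int|w^\top x|\,d\nu(w).$$
For even $\psi$ this is the infinite-width network $T\psi(x)=\int\sigma(w^\top x)\psi(w)\,dA(w)$. The target class is
$$\mathcal T_B=\Big\{T\psi+\text{affine}:\ \psi\text{ even},\ \textstyle\int\psi\,dA=0,\ \|\psi\|_\infty\le B\Big\}.$$
By Section 3.2, every even $C^{d+1}$ function belongs to some $\mathcal T_B$.

The samples $(x_l,y_l)_{l\le m}$ are i.i.d., with $\mathbb E[y\mid x]=f^*(x)$ and $|y|\le Y$. The population loss and the training loss are
$$L=\tfrac12\mathbb E(f(x)-f^*(x))^2,\qquad \hat L=\frac1{2m}\sum_{l=1}^m(f(x_l)-y_l)^2.$$
Both are convex in $(u,b)$. We always take $(u,b)$ optimal and write $L(W)$ and $\hat L(W)$.

For $f^*\in\mathcal T_B$ and $\alpha\ge B$, define
$$\mu=\frac1{2n}\sum_k(\delta_{w_k}+\delta_{-w_k}),\qquad \rho=1+\psi/\alpha,\qquad \nu=\mu-\rho A.$$
Then $\rho$ is a probability density. Since $\sigma(t)=(t+|t|)/2$ and $T1$ is constant, $f-f^*=\alpha T\nu+\text{affine}$.

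Constants $c,C>0$ may vary between occurrences. Unless stated otherwise, they depend only on $d$, $p$ and the reference density $\rho_0$ of Theorem 2.

### 3.1 First and second order conditions

We call $W$ a *second-order stationary point* of $L$ if $L(W_t)\ge L(W)-o(t^2)$ along every smooth curve with $W_0=W$. Every local minimum has this property.

The training loss has a kink for each sample, so we test it with moves of positive length. We call $W$ an *$h$-local minimum* of $\hat L$ if no move of at most two units, each by an angle at most $h$, lowers $\hat L$ by more than $\alpha^2h^{d+3}/n$. This is weaker than minimizing $\hat L$ over a ball of radius $h$ in each unit.

### 3.2 Spectrum of the activation

The operator $T$ annihilates odd functions. By the Funk–Hecke formula (see [21]), it multiplies spherical harmonics of even degree $\ell$ by
$$\lambda_\ell=(-1)^{\ell/2-1}\frac{\Gamma(d/2)\,\Gamma((\ell-1)/2)}{4\pi\,\Gamma((\ell+d+1)/2)}. \tag{2}$$
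Thus $|\lambda_\ell|\asymp(1+\ell)^{-s}$, where
$$s=(d+2)/2,$$
and $T:H^t\to H^{t+s}$ is an isomorphism on even distributions.

Let $M$ range over the $\binom d2$ elementary skew-symmetric matrices. Put $\Omega_MF(w)=\frac{d}{dt}F(\exp(tM)w)|_{t=0}$ and $\Omega=(\Omega_M)_M$. These operators are skew-adjoint and commute with $T$. They satisfy $|\Omega F|=|\nabla F|$ and $\Omega\cdot\Omega=\Delta$, for the spherical gradient and Laplacian.

For an even measure $\nu$ of total mass zero, define
$$e_\nu=T\nu-\int p\,T\nu\,dA,\qquad V=T(p\,e_\nu),\qquad g=\Omega V.$$
We call $V$ the *potential* of $\nu$. It has mean zero. Finite measures lie in $H^{1-s}$, so $g\in H^s\subset C^{1,1/2}$, with norm at most $C$ times the total variation of $\nu$.

### 3.3 Weight discrepancy

Following [1], let $S_{xx'}=\{w:w^\top x\ge0,\ w^\top x'\ge0\}$, and define
$$L_2(\nu)^2=\iint\nu(S_{xx'})^2\,dA(x)\,dA(x').$$
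For $\rho=1$ this is the $L_2$ discrepancy of [1] for the set $\pm W$. In general it compares the weights with $\rho$. Appendix A proves the following.

**Lemma 1.** *For every even $\nu$ of mass zero, $\frac1{2\pi}\|\nabla T\nu\|^2\le L_2(\nu)^2\le\|\nabla T\nu\|^2$.*

Our second measure of diversity is the covering radius
$$r(W)=\max_{z\in\mathbb S}\min_k\theta(z,w_k),\qquad\theta(z,w)=\arccos|z^\top w|.$$

## 4 Main results

**Theorem 1 (Main, simplified).** *Let $x$ be uniform on $\mathbb S$. There is $C=C(d)$ with the following property. Let $f^*\in\mathcal T_B$, $\alpha\ge C(B+Y)$, $n\ge1$, $m\ge2$ and $\delta\in(0,1/2)$, and suppose that*
$$h:=\max\Big\{n^{-1/(d-1)},\ \Big(\frac{C\log(m/\delta)}{m}\Big)^{1/(2d+1)}\Big\}\le1.$$
*With probability at least $1-\delta$, every $h$-local minimum of $\hat L$ satisfies*
$$\mathbb E(f-f^*)^2\le C\alpha^2h^{d+2},\qquad L_2(\nu)^2\le Ch^d,\qquad r(W)\le Ch. \tag{3}$$
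*If $\alpha\ge CB$, every second-order stationary point of $L$ satisfies (3) with $h=n^{-1/(d-1)}$.*

**Remark 1.** The rates cannot be improved, apart from the logarithm. Appendix D proves the following by standard bump constructions.

**Proposition 1.** *Let $x$ be uniform.*

*(a) Let $f^*\in\mathcal T_B$ have a continuous density $\psi\ne0$. Every function $f=\sum_{k\le n}v_k\sigma(w_k^\top x)+u^\top x+b$, with arbitrary real parameters, has $\mathbb E(f-f^*)^2\ge c(f^*)\,n^{-(d+2)/(d-1)}$.*

*(b) If $\rho\ge1/2$, every $W$ has $L_2(\nu)^2\ge c\,n^{-d/(d-1)}$.*

*(c) With $Y=B$, every estimator has worst-case expected squared error at least $cB^2m^{-(d+2)/(2d+1)}$ over $\mathcal T_B$.*

So for the targets in (a), the worst local minimum of $L$ is within a factor independent of $n$ of the best *unconstrained* network of the same width.

**Remark 2.** The scale $\alpha$ does not grow with $n$, $m$ or the accuracy, and the theorem covers the whole parameter space. It also rules out overfitting: the bound does not deteriorate when $n\to\infty$ with $m$ fixed.

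**Remark 3.** The proof tests only $O(n^2d^2)$ explicit rotations of one or two units. Start anywhere, and apply such a move as long as one lowers $\hat L$ by more than $\alpha^2h^{d+3}/n$. Since $\hat L\le2\alpha^2$, this local search stops within $2nh^{-d-3}$ steps, and its output satisfies (3).

Theorem 1 is the case $p=\rho_0=1$ of the next result.

**Theorem 2 (Main, general).** *Let $\rho_0$ be a continuous, positive, even probability density. There are $C,\varepsilon_0,r_0>0$ with the following property. Let $f^*=\alpha T\rho+\text{affine}$, where $\rho$ is an even probability density with $\|\rho-\rho_0\|_\infty\le\varepsilon_0$. Let $n^{-1/(d-1)}\le h\le1$.*

*(a) Every second-order stationary point of $L$ with $r(W)\le r_0$ satisfies (3).*

*(b) Suppose $Y\le\alpha$, $m\ge2$, $\delta\in(0,1/2)$ and $mh^{2d+1}\ge C\log(m/\delta)$. With probability at least $1-\delta$, every $h$-local minimum of $\hat L$ with $r(W)\le r_0$ satisfies (3).*

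*The hypothesis $r(W)\le r_0$ can be dropped if $\rho_0=1$ and*
$$\|\nabla\log p\|_\infty^2<2d\,\min p/\max p. \tag{4}$$

Thus, for any such $p$ and $\rho_0$, a local minimum either leaves a cap of constant size empty or has optimal error. A fixed amount of diversity improves itself to the optimal amount.

The last result has explicit constants. It allows arbitrary fixed output weights.

**Theorem 3 (High dimensions).** *Let $x$ be uniform. Replace the coefficients $\alpha/n$ in (1) by fixed reals $v_k$ with $\sum_kv_k=\alpha>0$. Let $f^*=T\psi+f_1+\text{affine}$, where $f_1\in H^1$ is even and $\psi$ is an even, mean-zero polynomial of degree at most $J$, with $J\ge2$ even. If $\alpha\ge2J(J+1)(d+3)^{J/2}\|\psi\|_\infty$, then every second-order stationary point of $L$ satisfies*
$$\mathbb E(f-f^*)^2\le\frac1{2d}\Big(\sum_kv_k^2+4\|\nabla f_1\|^2\Big).$$
*In particular, let $f^*=\sum_iv_i^*\sigma(w_i^{*\top}x)$ with $|w_i^*|=1$ and $\sum_i|v_i^*|\le C_W$, and let $\varepsilon\in(0,1)$. There is $\alpha=C_Wd^{O(1/\varepsilon^2)}$ such that, with $v_k=\alpha/n$ and $n\ge d^{O(1/\varepsilon^2)}$, every second-order stationary point has error at most $\varepsilon C_W^2/d$. The implied constants are absolute.*

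For comparison, a single unit with coefficient $C_W$ has mean square $C_W^2/(2d)$.

## 5 Analysis roadmap

Both notions of local optimality reduce to one deterministic condition. Let $\rho$ be an even probability density, let $V$ be the potential of $\nu=\mu-\rho A$, and let $[\,\cdot\,]$ denote the Hölder seminorm of exponent $1/2$. For $n^{-1/(d-1)}\le h\le1$, call $W$ *$h$-stable for $\rho$* if, for all $k$ and all $j\ne k$,
$$|g(w_k)|\le C_0\big(h^{d+1}+h\|\Omega g\|_\infty\big), \tag{S1}$$
$$\Delta V(w_j)+\Delta V(w_k)\ge-C_0\Big(h^{d-1}\big(\theta(w_j,w_k)+h\big)+h^{1/2}[\Omega g]\Big). \tag{S2}$$
Here $C_0=C_0(d,p)$ is fixed by the computations of Section 7.

**Theorem 4 (Stable weights are diverse).** *There are $C,\varepsilon_0,r_0>0$ such that the following holds. If $\|\rho-\rho_0\|_\infty\le2\varepsilon_0$, and $W$ is $h$-stable for $\rho$ with $r(W)\le r_0$, then*
$$r(W)\le Ch,\qquad\|T\nu\|\le Ch^s,\qquad\|\nabla T\nu\|\le Ch^{s-1}.$$

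**Intuition.** Take $p=\rho=1$. Then
$$-\frac1n\sum_k\Delta V(w_k)=\|\nabla T\nu\|^2\asymp L_2(\nu)^2.$$
If the discrepancy is large, the units sit on average at points of negative curvature. Pulling two neighboring units apart exploits this curvature and barely changes the network to first order. So at a local minimum the discrepancy is small.

This gives the right bound for $\|\nabla T\nu\|$. To gain a further factor $h$ for $\|T\nu\|$, we use that $g$ vanishes at every unit. That requires all holes to have size $O(h)$, which a global discrepancy bound does not imply. We therefore localize the identity at the scale of the largest hole.

**Outline.** Section 6 proves Theorem 4 and removes the hypothesis $r(W)\le r_0$ under (4). Section 7 derives stability from local optimality and proves Theorem 2. There, the low frequencies of the sampling noise are absorbed into the target density. Theorem 3 is proved in Appendix C.

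## 6 Bounding the covering radius

### 6.1 Weighted estimates

Let $\Psi^t$ denote the pseudodifferential operators of order $t$ on $\mathbb S$. The facts we need about them are listed in Appendix A. It is shown there that, on even distributions,
$$\mathcal P=T^{-1}p^{-1}T^{-1}$$
agrees with an operator in $\Psi^{2s}$. For even $G$ we have $\langle G,\mathcal PG\rangle=\int p^{-1}|T^{-1}G|^2dA\ge c\|G\|_{H^s}^2$.

By definition, $\mathcal PV=\nu+\text{const}$, and $V=\Delta^{-1}\Omega\cdot g$. Hence
$$\nu=\mathcal Bg,\qquad\Omega\nu=\mathcal Pg+\mathcal Eg. \tag{5}$$
Here $\mathcal B$ is $\mathcal P\Delta^{-1}\Omega\cdot$ followed by subtraction of the mean, and $\mathcal E=(\Omega\mathcal P-\mathcal P\Omega)\Delta^{-1}\Omega\cdot$. Both have entries in $\Psi^{2s-1}=\Psi^{d+1}$.

For $0<R\le1$, let $\|F\|_{t,R}=\|(1-R^2\Delta)^{t/2}F\|$. For $t\ge0$,
$$R^t\|F\|_{H^t}\le\|F\|_{t,R}\le C\big(\|F\|+R^t\|F\|_{H^t}\big).$$
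Multiplication by a function $\beta$ with $|\nabla^i\beta|\le C_iR^{-i}$ for all $i$ is bounded in these norms, uniformly in $R$. This follows from the Leibniz rule and interpolation. Since $s-(d-1)/2=3/2$, the Sobolev embedding in charts of size $R$ gives
$$\|F\|_\infty+R\|\Omega F\|_\infty+R^{3/2}[\Omega F]\le CR^{-(d-1)/2}\|F\|_{s,R}. \tag{6}$$

For $z\in\mathbb S$, define
$$Q_z(x)=\Big(1+\frac{|x-(z^\top x)z|^2}{R^2}\Big)^{q},\qquad\chi_z=Q_z^{-2},\qquad q=\Big\lfloor\frac{d+1}2\Big\rfloor.$$
Then $Q_z$ is an even polynomial on $\mathbb R^d$ of degree $2q\le d+1$, and $|\partial^\gamma Q_z|\le CR^{-|\gamma|}Q_z$. Also $|\nabla\log\chi_z|\le2q/R$. Since $4q>d-1$, we have $\int\chi_z\,dA\le CR^{d-1}$.

**Lemma 2.** *Uniformly in $z\in\mathbb S$ and $R\in(0,1]$:*

*(a) $R^{2s}\langle\chi_zg,\Omega\nu\rangle\ge c\|g/Q_z\|_{s,R}^2-CR^{d-1}\|g\|_\infty^2$.*

*(b) If $|\nabla^i\eta|\le CR^{-i}\chi_z$ for $0\le i\le d+1$, then $|\int\eta\,d\nu|\le CR^{-2}\|g\|_\infty$.*

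*Proof.* Write $Q=Q_z$ and $G=g/Q$, so that $G$ is even and $\|G\|\le CR^{(d-1)/2}\|g\|_\infty$. For $S\in\Psi^t$, let $S^{(\gamma)}\in\Psi^{t-|\gamma|}$ be the operator with kernel $S(x,x')(x'-x)^\gamma$. It is an iterated commutator of $S$ with coordinate functions, and does not depend on $z$ or $R$. Taylor's formula for the polynomial $Q$ gives the exact identity
$$S(QG)=\sum_{|\gamma|\le2q}\frac{\partial^\gamma Q}{\gamma!}\,S^{(\gamma)}G. \tag{7}$$

(a) By (5), $\langle\chi_zg,\Omega\nu\rangle=\langle G,Q^{-1}(\mathcal P+\mathcal E)(QG)\rangle$. By (7), this is $\langle G,\mathcal PG\rangle$ plus finitely many terms $\langle\beta G,SG\rangle$. In each of them $S\in\Psi^{2s-j}$ for some $1\le j\le2s$, and $|\nabla^i\beta|\le C_iR^{-j-i}$. Such a term is at most
$$C\|\beta G\|_{H^{s-j/2}}\|G\|_{H^{s-j/2}}\le CR^{-2s}\|G\|_{s-1/2,R}^2.$$
On the other hand, $R^{2s}\langle G,\mathcal PG\rangle\ge c\|G\|_{s,R}^2-C\|G\|^2$. The inequality $\|G\|_{s-1/2,R}^2\le\varepsilon\|G\|_{s,R}^2+C_\varepsilon\|G\|^2$, with $\varepsilon$ small, finishes the proof.

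(b) By (5) and (7),
$$\Big|\int\eta\,d\nu\Big|\le C\sum_{|\gamma|\le2q}\|\eta\,\partial^\gamma Q\|_{H^{d+1-|\gamma|}}\|G\|.$$
Since $|\nabla^i(\eta\,\partial^\gamma Q)|\le CR^{-i-|\gamma|}Q^{-1}$, each Sobolev norm is at most $CR^{-(d+1)}R^{(d-1)/2}$. ∎

### 6.2 Proof of Theorem 4

Assume $\varepsilon_0\le\frac14\min\rho_0$, so that $c\le\rho\le C$. We may assume $h\le r_0$, since otherwise the claims hold with a larger constant. Put $r=r(W)$ and
$$R=K\max\{r,h\},\qquad X=\sup_zR^{-(d-1)/2}\|g/Q_z\|_{s,R}<\infty.$$
The large constant $K$ is chosen in Step 3, and until then no constant depends on it. We take $r_0\le1/K$, so that $R\le1$. Normalize by
$$\tau=h/R\le1/K,\qquad\xi=X/R^{d+1}.$$
Apply (6) to $g/Q_z$, and multiply by $Q_z$ on the cap of radius $R$ about $z$. As $z$ is arbitrary, we obtain
$$\|g\|_\infty+R\|\Omega g\|_\infty+R^{3/2}[\Omega g]\le CX=CR^{d+1}\xi. \tag{8}$$

**Step 1: the first order condition.** The function $g$ is even, and every point is within angle $r$ of some $\pm w_k$. By (S1) and (8),
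$$\max_k|g(w_k)|\le CR^{d+1}(\tau^{d+1}+\tau\xi),\qquad\|g\|_\infty\le CR^{d+1}(\tau^{d+1}+\xi/K). \tag{9}$$
Lemma 2(b), with $\eta=\chi_z$, bounds the local mass of the units:
$$\int\chi_z\,d\mu\le CR^{d-1}(1+\xi). \tag{10}$$

**Step 2: the second order condition.** Choose a maximal set of centers with pairwise $\theta$-distances at least $10r$. Assign each unit to a nearest center. Each resulting group has diameter at most $20r$.

Each group has at least three units. Indeed, take the points at positions $-3r,0,3r$ on a great circle through its center. Each has a unit within distance $r$. These three units are distinct, and they lie within $4r$ of the center.

If $K$ is large, $\chi_z$ varies by a factor at most $2$ on each group. By (S2) and (8), there is $\kappa\le CR^d(\tau^{d-1}+\tau^{1/2}\xi)$ such that the numbers $a_k=\Delta V(w_k)+\kappa$ satisfy $a_j+a_k\ge0$ for distinct $j,k$ in the same group.

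So at most one $a_k$ in a group is negative, and then every other one is at least $|a_k|$. There are at least two others, each with at least half its weight $\chi_z(w_k)$. Hence $\sum\chi_z(w_k)a_k\ge0$ on each group. Summing and using (10),
$$-\int\chi_z\Delta V\,d\mu\le CR^{2d-1}(1+\xi)(\tau^{d-1}+\tau^{1/2}\xi). \tag{11}$$

**Step 3: the localized identity.** Since $\Omega\cdot(\chi_zg)$ has mean zero,
$$\langle\chi_zg,\Omega\nu\rangle=-\int\chi_z\Delta V\,d\mu-\int\Omega\chi_z\cdot g\,d\mu+\int\Omega\cdot(\chi_zg)\,\big(\rho-\rho_0(z)\big)\,dA.$$
By (9) and (10), the second term also obeys the bound in (11). By (8), the third is at most $CR^{2d-1}\omega\xi$, where
$$\omega=\sup_zR^{1-d}\int\chi_z\,|\rho-\rho_0(z)|\,dA.$$
Insert these bounds and (9) into Lemma 2(a). Take the supremum over $z$ and divide by $R^{d-1}R^{2d+2}$. This gives
$$c\,\xi^2\le C\Big[\tau^{2d+2}+\frac{\xi^2}{K^2}+(1+\xi)(\tau^{d-1}+\tau^{1/2}\xi)+\omega\xi\Big].$$
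Recall that $\tau\le1/K$. Fix $K$ so large that the terms in $\xi^2$ are absorbed on the left. Then $\xi^2\le C[\tau+(\tau^{1/2}+\omega)\xi]$, that is,
$$\xi\le C(\tau^{1/2}+\omega). \tag{12}$$
The weight $\chi_z$ concentrates near $\pm z$, and $\rho_0$ is even and uniformly continuous. Therefore $\omega\le C\varepsilon_0+o(1)$ as $R\to0$. We can make $\omega$ as small as we wish by choosing $\varepsilon_0$ and $r_0$ small.

**Step 4: the largest hole.** Some open cap of radius $r$ has $\mu$-measure zero. Let $\eta\ge0$ be a smooth bump at scale $r$, supported in this cap and equal to $1$ on the concentric cap of radius $r/2$. Lemma 2(b), applied at scale $r$, gives
$$c\,r^{d-1}\le\Big|\int\eta\,d\nu\Big|\le Cr^{-2}\|g\|_\infty\le Cr^{-2}R^{d+1}\xi.$$
If $r>h$, then $R=Kr$, and so $\xi\ge c$. For small $\omega$, (12) then forces $\tau\ge c$. In all cases, therefore, $r\le Ch$, $R\asymp h$ and $\xi\le C$. By (8),
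$$\|g\|_\infty\le Ch^{d+1},\qquad\|\Delta V\|_\infty\le Ch^d.$$

**Step 5: the error.** We have $\langle g,\Omega\nu\rangle=-\int\Delta V\,d\nu\le Ch^d$. By (5) and interpolation, $\langle g,\Omega\nu\rangle\ge c\|g\|_{H^s}^2-C\|g\|^2$. Since $d=2s-2$, we get $\|g\|_{H^s}\le Ch^{s-1}$ and $\|g\|\le Ch^{2s-1}$. Hence
$$\|g\|_{H^{s-1}}\le\|g\|^{1/s}\|g\|_{H^s}^{1-1/s}\le Ch^s.$$
Finally, $T\nu=T\mathcal Bg$ gives $\|T\nu\|\le C\|g\|_{H^{s-1}}$ and $\|\nabla T\nu\|\le C\|g\|_{H^s}$. ∎

### 6.3 Excluding holes of constant size

**Lemma 3.** *If $\rho_0=1$ and (4) holds, then Theorem 4 is true without the hypothesis $r(W)\le r_0$, after decreasing $\varepsilon_0$.*

*Proof.* We may assume that $h$ is below any fixed constant, and so $n\ge2$. Average (S2) over all pairs and use $\|g\|_{H^s}\le C$. This gives $-\int\Delta V\,d\mu\le Ch^{1/2}$. Also $|\int\rho\,\Delta V\,dA|=|\int(\rho-1)\Delta V\,dA|\le C\varepsilon_0$. With $e=e_\nu$, it follows that
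$$\int\nabla(pe)\cdot\nabla e\,dA=-\int\Delta V\,d\nu\le C(h^{1/2}+\varepsilon_0).$$
The first nonzero eigenvalue of $-\Delta$ on even functions is $2d$, and $\int pe\,dA=0$. Hence
$$\int pe^2\,dA\le\frac{\max p}{2d\min p}\int p|\nabla e|^2\,dA.$$
By Cauchy–Schwarz and (4), $\int\nabla(pe)\cdot\nabla e\,dA\ge c\|\nabla e\|^2$. Thus $\|\nu\|_{H^{1-s}}^2\le C(h^{1/2}+\varepsilon_0)$.

If $r(W)>r_0$, testing $\nu$ against a bump in an empty cap of radius $r_0$ gives $\|\nu\|_{H^{1-s}}\ge c(r_0)$. This is impossible for small $h$ and $\varepsilon_0$. ∎

## 7 Final bound on generalization error

### 7.1 Population loss: proof of Theorem 2(a)

Since $p$ is even, the optimal affine part gives $f-f^*=\alpha e_\nu$. Let $W'$ be other weights, with measure $\mu'$, and put $\phi=T(\mu'-\mu)$. Then $f+\alpha\phi$ is a network with weights $W'$. Expanding the square gives
$$L(W')-L(W)\le\frac{\alpha^2}n\Big[\sum_k\big(V(w_k')-V(w_k)\big)+\frac n2\,\mathbb E\phi^2\Big]. \tag{13}$$
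We use two kinds of move, with $O=\exp(\pm tM)$.

A *single move* replaces $w_k$ by $Ow_k$. It has $|\phi|\le t/(2n)$.

A *pair move* replaces $w_j,w_k$ by $Ow_j,O^{-1}w_k$. Put $\theta=\theta(w_j,w_k)$. By evenness we may assume $|w_j-w_k|\le\theta$. If $|w_j^\top x|>\theta+t$, then all four vectors have inner products of the same sign with $x$, so
$$2n|\phi(x)|\le|(O-I)(w_j-w_k)|+|(O+O^{-1}-2I)w_k|\le t(\theta+t).$$
Everywhere else, $n|\phi|\le t$. So, for any distribution of $x$,
$$n\,\mathbb E\phi^2\le\frac{t^2}n\Big[(\theta+t)^2+\mathbb P\big(|w_j^\top x|\le\theta+t\big)\Big]. \tag{14}$$

At a second-order stationary point, let $t\to0$ in (13). Single moves give $g(w_k)=0$. Pair moves, summed over $M$, give $\Delta V(w_j)+\Delta V(w_k)\ge-C\theta/n$. Since $1/n\le h^{d-1}$, the weights are $h$-stable. Theorem 4 and Lemmas 1 and 3 now give (3). ∎

### 7.2 Training loss: proof of Theorem 2(b)

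Let $\Pi_h$ be the projection onto harmonics of degree at most $1/h$. For a function $\zeta(x,y)$, define the signed measure
$$Z_\zeta=\frac1m\sum_l\zeta(x_l,y_l)\,\delta_{x_l}-\mathbb E[\zeta(x,y)\,\delta_x].$$
Let $\mathcal Z$ consist of the functions $|v^\top x|$ with $v\in\mathbb S$, the coordinates of $x$, the constant $1$, and $y/\alpha$. All are bounded by $1$. The next lemma is proved in Appendix B.

**Lemma 4.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, if $h\le1$ and $mh^{2d+1}\ge C_\varepsilon\log(m/\delta)$, then the following hold with probability at least $1-\delta$, for all $Z=Z_\zeta$ with $\zeta\in\mathcal Z$.*

*(i) $\|\Pi_hZ\|_\infty\le\varepsilon h^s$.*

*(ii) $\|\mathcal P\Pi_hTZ\|_\infty\le\varepsilon$.*

*(iii) The function $U=(I-\Pi_h)TZ$ satisfies $|U(w)-U(w')|\le\varepsilon h^{d+1}(|w-w'|+h^2)$ for all $w,w'$.*

*(iv) Every slab $\{|w^\top x|\le t\}$ contains at most a fraction $C(t+h)$ of the inputs.*

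Work on this event, with $\varepsilon$ small. By (i), the empirical second-moment matrix of $(x,1)$ is bounded below. So, for every $W$, the least-squares affine fit to the bounded function $y/\alpha-T\mu(x)$ has bounded coefficients. The normalized residual $\zeta=(f(x)-y)/\alpha$ is therefore a combination of members of $\mathcal Z$ whose coefficients have $\ell_1$ norm at most $C$. By linearity, (i)–(iii) hold for its measure $Z=Z_\zeta$, with $C\varepsilon$ in place of $\varepsilon$, simultaneously for all $W$.

**Absorbing the noise into the target.** Let $e=(f-f^*)/\alpha$. The empirical potential is
$$\hat V(w)=\frac1{2m}\sum_l\zeta(x_l,y_l)\,|w^\top x_l|=T(pe)(w)+TZ(w).$$
Write $\hat V=\tilde V+U$, where $\tilde V=T(pe)+\Pi_hTZ$. Define
$$\psi_Z=\mathcal P\Pi_hTZ,\qquad\tilde\rho=\rho-\psi_Z+\int\psi_Z\,dA,\qquad\tilde\nu=\mu-\tilde\rho A.$$
By (ii), $\tilde\rho$ is an even probability density with $\|\tilde\rho-\rho_0\|_\infty\le2\varepsilon_0$.

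We have $\Pi_hTZ=T(pT\psi_Z)$. Also, $T$ annihilates the product of $p$ with the linear part of $e$. Hence $\tilde V=T\big(p(T\tilde\nu+\text{const})\big)$. The residuals sum to zero, so $\hat V$ and $\tilde V$ have mean zero, and this determines the constant. Thus $\tilde V$ is exactly the potential of $\tilde\nu$. Put $\tilde g=\Omega\tilde V$.

**Stability.** Inequality (13) holds for $\hat L$, with $\hat V$ and the empirical mean $\hat{\mathbb E}$. At an $h$-local minimum, every single or pair move with $t\le h$ therefore satisfies
$$\sum_k\big(\tilde V(w_k')-\tilde V(w_k)\big)\ge-\frac n2\,\hat{\mathbb E}\phi^2-h^{d+3}-Ch^{d+1}(t+h^2). \tag{15}$$
For a single move with $t=h^2$, the right side is at least $-Ch^{d+3}$. The left side is $\pm t\,\tilde g_M(w_k)+O(t^2\|\Omega\tilde g\|_\infty)$. This gives (S1).

For a pair move take $t=h$, and add (15) for the two signs. By (14) and (iv), the right side is at least $-Ch^{d+1}(\theta+h)$. The left side is
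$$h^2\big(\Omega_M^2\tilde V(w_j)+\Omega_M^2\tilde V(w_k)\big)+O\big(h^{5/2}[\Omega\tilde g]\big).$$
Summing over $M$ gives (S2). So $W$ is $h$-stable for $\tilde\rho$, with $C_0$ depending only on $d$ and $p$.

**Conclusion.** Theorem 4, or Lemma 3, gives $r(W)\le Ch$ and $\|T\tilde\nu\|_{H^i}\le Ch^{s-i}$ for $i=0,1$. By (i),
$$\|T(\nu-\tilde\nu)\|_{H^i}\le C\|\psi_Z\|_{H^{i-s}}\le C\|\Pi_hZ\|_{H^i}\le Ch^{s-i}.$$
So the same bounds hold for $T\nu$, and Lemma 1 gives the discrepancy bound.

Finally, $e=e_\nu+a$ with $a$ affine, and $e_\nu$ is orthogonal to $a$ in $L^2(pA)$. The normal equations give $\int pa^2\,dA=-\int a\,dZ\le Ch^s\|a\|$. Hence $\|e\|\le Ch^s$, which is the first bound in (3). ∎

## 8 Discussions

### 8.1 Other targets

A network of the form (1) is an even function plus a linear one, and so is any network without hidden biases. This explains the parity restriction on $f^*$. Suppose the regression function has a further odd component, orthogonal to linear functions in $L^2(pA)$. That component is invisible to $T$ and to the normal equations, so our proofs bound the excess risk without change.

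### 8.2 Other parametrizations

The bias $b$ lets positive units represent a signed density, because it cancels the constant $\alpha T1$. The fixed, equal masses let second-order optimality spread the units. If the masses are trained, a unit can be split into identical copies, which can turn a local minimum of a narrow network into one of a wide network [22]. We make no claim for that parametrization.

### 8.3 Limitations

We do not track how the constants of Theorems 1 and 2 depend on $d$, and Theorem 3 covers only the population loss. For the training loss we need local optimality at radius $h$; infinitesimal local minima held in place by kinks are not covered. We do not know whether condition (4), or the lower bound on $\alpha$, can be substantially weakened without a diversity hypothesis.

## 9 Conclusion

For ReLU networks with normalized units and a large enough constant output scale, diversity follows from local optimality. It holds down to the finest scale that the width and the sample allow. As a result, local minimization achieves the approximation and estimation rates of global minimization. Whether a similar statement holds when both layers are trained remains open.

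## A Spherical harmonics, operators and discrepancy

We write $N_\ell\asymp(1+\ell)^{d-2}$ for the dimension of the harmonics of degree $\ell$, and $P_\ell$ for the zonal polynomial with $P_\ell(1)=1$.

**The operator $\mathcal P$.** The operator $\Lambda=\sqrt{-\Delta+(d-2)^2/4}-(d-2)/2$ multiplies harmonics of degree $\ell$ by $\ell$. It is self-adjoint and elliptic of order one. We use the following standard facts [23, Chapters II, VIII, XII].

- Operators in $\Psi^t$ map $H^a$ to $H^{a-t}$ for every real $a$.
- Orders add under composition. The commutator of scalar operators of orders $t$ and $t'$ has order $t+t'-1$.
- If $|F^{(i)}(\ell)|\le C_i(1+|\ell|)^{t-i}$ for all $i$, then $F(\Lambda)\in\Psi^t$.
- Conjugation by $\exp(\mathrm ia\Lambda)$, for real $a$, preserves $\Psi^t$ (Egorov's theorem).

By Stirling's series,
$$F(\ell)=\frac{4\pi\,\Gamma((\ell+d+1)/2)}{\Gamma(d/2)\,\Gamma((\ell-1)/2)},\qquad\ell\ge0,$$
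extends to a symbol of order $s$. By (2), $T^{-1}=-F(\Lambda)\exp(\pm\mathrm i\pi\Lambda/2)$ on even distributions, for either sign. So on those distributions
$$\mathcal P=F(\Lambda)\exp(-\mathrm i\pi\Lambda/2)\,p^{-1}\exp(\mathrm i\pi\Lambda/2)F(\Lambda),$$
and the right side is in $\Psi^{2s}$.

**Proof of Lemma 1.** Put $t=w^\top w'$. As in the Stolarsky identity of [1],
$$L_2(\nu)^2=\iint\Big(\frac14+\frac{\arcsin t}{2\pi}\Big)^2d\nu\,d\nu=\frac1{4\pi^2}\iint\arcsin^2t\;d\nu\,d\nu.$$
The second equality holds because $\nu$ is even and has mass zero.

The Euclidean gradient of $T\nu$ is $\frac12\int\operatorname{sgn}(w^\top x)\,w\,d\nu(w)$, and its radial component is $T\nu$. Hence
$$\|\nabla T\nu\|^2+\|T\nu\|^2=\frac1{2\pi}\iint t\arcsin t\;d\nu\,d\nu. \tag{16}$$
This identity holds for every finite measure $\nu$.

Let $I_j=\int_0^{\pi/2}\sin^j\varphi\,d\varphi$. The coefficients of $t^{2j+2}$ in $\arcsin^2t$ and in $t\arcsin t$ are
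$$\frac{I_{2j+1}}{j+1}\qquad\text{and}\qquad\frac{2I_{2j}}{\pi(2j+1)}.$$
Their ratio lies in $[1,\pi]$, since $2/\pi\le I_{2j+1}/I_{2j}\le1$. Each power of $t$ is a positive semidefinite kernel, and $\|T\nu\|\le\|\nabla T\nu\|$. The lemma follows. ∎

## B Concentration of the empirical potential: Proof of Lemma 4

Each quantity in (i)–(iii) has the form $\int\kappa\,dZ$, for a function $\kappa$ indexed by $w$ or by $(w,w')$. Put $\beta=C\log(m/\delta)/m$. By Bernstein's inequality, for fixed $\kappa$ and $\zeta$, with probability at least $1-2\exp(-m\beta)$,
$$\Big|\int\kappa\,dZ\Big|\le C\big(\sqrt\beta\,\|\kappa\|+\beta\|\kappa\|_\infty\big).$$
Since $1/h\le m$, the functions $\kappa\zeta$ depend on $(v,w,w')$ in a Lipschitz way, with constant $m^{O(1)}$ in the supremum norm. A union bound over a net of mesh $m^{-O(1)}$ makes the inequality uniform, with an extra error $1/m$.

By taking $C_\varepsilon$ large, we have $\sqrt\beta\le\varepsilon'h^{d+1/2}$ for any prescribed $\varepsilon'\in(0,1)$. Then also $1/m\le\varepsilon'h^{d+3}$. Polynomials of degree at most $1/h$ satisfy $\|\kappa\|_\infty\le Ch^{-(d-1)/2}\|\kappa\|$, so for them the first Bernstein term dominates. It remains to compute norms.

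(i) Here $\kappa=\Pi_h\delta_w$, and $\|\kappa\|\le Ch^{-(d-1)/2}$. The bound is $C\varepsilon'h^s$.

(ii) For $\phi\in L^2$ and $t\ge0$, we have $\|\mathcal P\Pi_hT\phi\|_{H^t}\le Ch^{-s-t}\|\phi\|$. By (6) at scale $h$,
$$\|\mathcal P\Pi_hT\phi\|_\infty\le Ch^{-d-1/2}\|\phi\|.$$
So the polynomial $\kappa$ that represents $\phi\mapsto(\mathcal P\Pi_hT\phi)(w)$ has $\|\kappa\|\le Ch^{-d-1/2}$. The bound is $C\varepsilon'$.

(iii) Here $\kappa=(I-\Pi_h)T(\delta_w-\delta_{w'})$. We have $\lambda_\ell^2N_\ell\le C\ell^{-4}$ and $1-P_\ell(w^\top w')\le C\ell^2|w-w'|^2$. Therefore
$$\|\kappa\|^2=2\sum_{\ell>1/h,\ \ell\text{ even}}\lambda_\ell^2N_\ell\big(1-P_\ell(w^\top w')\big)\le Ch|w-w'|^2.$$
Also $\|T(\delta_w-\delta_{w'})\|_\infty\le|w-w'|$, which gives $\|\kappa\|_\infty\le Ch^{-(d-1)/2}|w-w'|$. The bound is $C\varepsilon'h^{d+1}(|w-w'|+h^2)$.

(iv) A slab of half-width $t$ has probability at most $Ct$. Slabs have VC dimension $O(d)$, so the empirical and true probabilities differ uniformly by at most $C\sqrt\beta\le Ch$. ∎

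## C High dimensions: Proof of Theorem 3

Let $\mu=\frac1{2\alpha}\sum_kv_k(\delta_{w_k}+\delta_{-w_k})$, $\rho=1+\psi/\alpha$ and $\nu=\mu-\rho A$. We may assume that $f_1$ has mean zero. Then
$$e:=(f-f^*)/\alpha=T\nu-f_1/\alpha,\qquad V:=Te\in H^{s+1}\subset C^2.$$
As in (13), moving $w_k$ to $w'$ changes $L$ by at most
$$\alpha v_k\big(V(w')-V(w_k)\big)+\frac{v_k^2}{8d}|w'-w_k|^2.$$
Thus $v_k\nabla V(w_k)=0$ and $\alpha v_k\Delta V(w_k)\ge-v_k^2/4$. Sum over $k$, and use $-\int\Delta V\,d\mu=\langle\nabla e,\nabla T\mu\rangle$. This gives
$$\alpha^2\|\nabla e\|^2+\alpha\langle\nabla e,\nabla T\psi\rangle+\alpha\langle\nabla e,\nabla f_1\rangle\le\frac14\sum_kv_k^2. \tag{17}$$

**A multiplier bound.** For even $F$, put $\|F\|_*=\|T^{-1}F\|$. Let $\phi$ be an even polynomial of degree at most $J$. Both $\phi$ and $F$ may be vector valued. We claim that
$$\|\phi\cdot F\|_*\le(J+1)(d+3)^{J/2}\|\phi\|_\infty\|F\|_*. \tag{18}$$
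Indeed, multiplication by $\phi$ shifts the harmonic degree by one of the $J+1$ even numbers in $[-J,J]$. For a fixed shift, different degrees of $F$ have orthogonal images. By (2), $1\le|\lambda_\ell/\lambda_{\ell+2}|\le d+3$. This proves (18).

**The cross term.** The function $F=\Omega V\cdot\Omega\psi$ vanishes on the support of $\mu$. Therefore
$$\langle\nabla e,\nabla T\psi\rangle=\int F\,dA=-\int(F/\rho)\,d\nu,$$
and the last integral is at most $\|F/\rho\|_*\|T\nu\|$ in absolute value.

Bernstein's inequality on great circles gives $\|\Omega\psi\|_\infty\le J\|\psi\|_\infty$. By (18) and the hypothesis on $\alpha$, we get $\|F\|_*\le\frac\alpha2\|\Omega V\|_*=\frac\alpha2\|\nabla e\|$. Multiplication by $\psi/\alpha$ has norm at most $1/4$, so a Neumann series gives $\|F/\rho\|_*\le\frac23\alpha\|\nabla e\|$.

Put $a=\alpha\|\nabla e\|$ and $z=\|\nabla f_1\|$. The Poincaré inequality for even functions gives $\alpha\|T\nu\|\le(a+z)/2$. So (17) becomes
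$$a^2\le\tfrac14\sum_kv_k^2+\tfrac13a(a+z)+az.$$
This implies $a^2\le\sum_kv_k^2+4z^2$. Since $\mathbb E(f-f^*)^2\le a^2/(2d)$, the first claim follows.

**Teacher networks.** Let $\psi$ be the part of the teacher's symmetrized measure in degrees $2,\dots,J$. Let $f_1$ be the part of $f^*$ in degrees above $J$. Then $\|\psi\|_\infty\le C_W\binom{d+J-1}{J}\le C_Wd^J$. Polarizing (16) gives
$$\frac{t\arcsin t}{2\pi}=\sum_{\ell\text{ even}}\big(1+\ell(\ell+d-2)\big)\lambda_\ell^2N_\ell P_\ell(t).$$
Each power $t^j$ is a convex combination of the $P_\ell$ with $\ell\le j$, and the Taylor coefficients on the left are $O(j^{-3/2})$. So the coefficients with $\ell>J$ sum to $O(J^{-1/2})$, uniformly in $d$.

By the triangle inequality, $\|\nabla f_1\|^2=O(C_W^2/\sqrt J)$. Take $J$ a large multiple of $\varepsilon^{-2}$, $\alpha=2J(J+1)(d+3)^{J/2}d^JC_W$, and $n\ge\alpha^2/(\varepsilon C_W^2)$. ∎

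## D Lower bounds: Proof of Proposition 1

(a) The even part of $f-f^*$ is $T\nu'$ with $\nu'=\mu'-(\psi+a)A$, where $a$ is a constant and $\mu'$ is supported on at most $2n$ points. The function $\psi$ is continuous and takes both signs. So, whatever $a$ is, there is a cap on which $\psi+a$ has constant sign and $|\psi+a|\ge c$. The size of this cap and the constant $c$ depend only on $\psi$.

This cap contains $3n$ disjoint caps of radius $t\asymp n^{-1/(d-1)}$, and at least $n$ of them miss the support of $\mu'$. Let $\eta$ be a sum of smooth bumps of height one in those $n$ caps. Then $|\int\eta\,d\nu'|\ge c$ and $\|\eta\|_{H^s}\le Ct^{-s}$. Hence $\|T\nu'\|\ge c\|\nu'\|_{H^{-s}}\ge ct^s$.

(b) The same argument, with $\|\eta\|_{H^{s-1}}\le Ct^{1-s}$, gives $\|\nabla T\nu\|\ge ct^{s-1}$. Now apply Lemma 1.

(c) Take $N\asymp t^{1-d}$ even bumps $\eta_i$ at scale $t$, with disjoint supports. For $\gamma\in\{0,1\}^N$, put
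$$\psi_\gamma=cB\sum_i\gamma_i\,t^{2d}\Delta^d\eta_i.$$
For small $c$, we have $T\psi_\gamma\in\mathcal T_B$ and $|T\psi_\gamma|\le B/2$. Let $y\in\{\pm B\}$ have conditional mean $T\psi_\gamma(x)$.

By the Varshamov–Gilbert lemma there are $2^{N/8}$ indices $\gamma$, including $0$, at pairwise Hamming distance at least $N/8$. The difference $\psi$ of two of these densities satisfies
$$\|\psi\|\asymp B,\qquad\|\psi\|_{H^s}\le CBt^{-s},\qquad\|\psi\|_{H^{-s}}\le CBt^s.$$
Since $\|\psi\|^2\le\|\psi\|_{H^s}\|\psi\|_{H^{-s}}$, we get $\|T\psi\|\asymp Bt^s$.

The Kullback–Leibler divergence between the corresponding sample distributions is at most $Cmt^{2s}$. This is a small fraction of $N$ when $t$ is a small multiple of $m^{-1/(2d+1)}$. Fano's method [24, Theorem 2.5] then gives the lower bound $cB^2t^{2s}$. ∎
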